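# Sharp Sample Complexity of Projection Sampling for Gapped $k$-mer Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

String kernels that allow inexact matches can be computed from projection counts: choose a set of positions in a window of length $k$, and count the pairs of $k$-mers from two sequences that agree there. The sum over all position sets of one size is the gapped $k$-mer kernel. Farhan et al. replaced this sum by an average over random position sets and treated the number of samples as a constant. We determine how many samples the average needs, in the worst case over $k$, the size of the sets, and sequences with $n$ $k$-mers. For a fixed alphabet of size $s$ and a fixed additive error in the normalized kernel, the answer is $n^{1-\frac{\ln s}{s-1}+o(1)}$, or about $n^{0.538}$ for DNA. We also find the exact exponent when the position sets keep at least a fixed fraction of the window. With polynomially fewer sets, chosen without looking at the data, sequences of similarity $1-o(1)$ can receive the estimate $o(1)$ under every stopping rule. The upper bound rests on a sharp moment inequality for the collision probability of a random projection, valid for every distribution on strings.

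## 1 Introduction

Kernel methods classify DNA, proteins and other sequences by comparing their substrings of length $k$, called $k$-mers. Related sequences contain substitutions, so useful kernels also give credit to $k$-mers that nearly agree. The mismatch kernel [14], the wildcard kernel [15] and the gapped $k$-mer kernel [10] are standard examples.

All three can be evaluated in two stages. i) For each relevant $i$, delete $i$ of the $k$ positions in every possible way, count the pairs of $k$-mers that agree on the remaining positions, and add the counts to obtain a number $F_i$. ii) Take a fixed linear combination of the $F_i$. One count costs a sort, but $F_i$ needs $\binom ki$ counts. Farhan, Tariq, Zaman, Shabbir and Khan [9] therefore estimate $F_i$ from at most $B$ random position sets. Their runtime bound treats $B$ as an absolute constant, while their error bound assumes that sampling has brought the variance below a target. This leaves open how large $B$ must be. For sequences with $n$ $k$-mers, an elementary argument shows that $O(n)$ samples give constant error in the normalized kernel. We know of no better bound that holds for all $k$.

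In this paper we determine the growth of $B$. Fix the alphabet size $s$, the error and the confidence, and suppose that at least a fixed fraction $\lambda\in[0,1)$ of the positions is kept. Then the worst-case sample size for the normalized $F_i$ is $n^{\rho(\lambda)+o(1)}$, where

$$\rho(0)=1-\frac{\ln s}{s-1},\qquad \rho(\lambda)=1-\frac{\lambda\ln s}{(s-\lambda s+\lambda)\,\ln\frac{s}{s-\lambda s+\lambda}}\quad(0<\lambda<1). \tag{1}$$

Since $0<\rho(\lambda)<1$, no constant sample size suffices, and the linear bound is never tight. The upper bound (Theorem 3.8) holds for every $k$ and all sequences. The lower bound (Theorem 3.9) uses the overlapping $k$-mers of actual sequences, with $k=\Theta(\log^2n)$. It applies to averages over position sets chosen independently of the data. Section 4 extends the upper bound to the second stage, where the negative weights of the mismatch kernel force a weaker error scale.

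## 2 Related Work

Kuksa et al. [12] reduced the mismatch kernel to projection counts, and GaKCo [19] uses such counts to evaluate the gapped kernel exactly. Sampling them was proposed in [9] and is also used by Ali et al. [1]. FastSK [4] applies it to the gapped kernel and reports rapid convergence. Other estimators behave differently. A single kernel sum can be estimated by sampling pairs of points [2], and hashing-based density estimators reweight collisions by kernel evaluations [6]. Our lower bound does not apply to these methods. Projection averaging has the advantage of giving one feature map for all sequences, and so a positive semidefinite estimate of the matrix of each $F_i$.

The projection count of a sequence with itself is a scaled collision probability. The entropy that survives restriction to random coordinates has been studied in cryptography [20, 8], and Samorodnitsky [18] relates it to norms of noisy functions. Those results guarantee that entropy is retained or compare it with the effect of noise. We need to compare two moments of the collision probability with each other.

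Our differential inequality follows the entropy method of Boucheron, Lugosi and Massart [5] for self-bounding functions. Collision entropy is not self-bounding, and Lemma 3.6 supplies a replacement. Its proof uses the fact that one large probability and $s-1$ equal ones are extremal in comparisons of Shannon and Rényi entropy [16], which we reprove in the form needed. Lemma 3.7 conditions on one coordinate at a time, as in the martingale method for log-Sobolev inequalities on slices [13, 17], but chooses that coordinate adaptively. The principle that relative entropy, rather than variance, governs such sample sizes is made precise by Chatterjee and Diaconis [7].

## 3 Sample Size for Kernel Estimation

We first state the estimation problem, then prove a moment inequality and the two bounds. The lemmas are proved in Section 3.4. All logarithms are natural.

**Projection counts and the gapped kernel:** Let $\Sigma$ be an alphabet of size $s\ge2$. A sequence $X$ has $n_X\ge1$ $k$-mers, counted with multiplicity. Let $\mathcal Q_k(j)$ be the family of $j$-subsets of $\{1,\dots,k\}$. For a position set $\theta$, let $f_\theta(X,Y)$ count the pairs of a $k$-mer of $X$ and a $k$-mer of $Y$ that agree on $\theta$. Define

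$$F_i(X,Y)=\sum_{\theta\in\mathcal Q_k(k-i)}f_\theta(X,Y),\qquad S(X,Y)=\frac{F_i(X,Y)}{\sqrt{F_i(X,X)F_i(Y,Y)}}.$$

The count $f_\theta$ is the inner product of the histograms of the projected $k$-mers, which gives the following.

**Fact 3.1.** $f_\theta(X,Y)^2\le f_\theta(X,X)f_\theta(Y,Y)$ and $n_X\le f_\theta(X,X)\le n_X^2$.

> **Algorithm 1: Projection-Average$(X,Y,k,i,B)$**
> 1. Draw $\theta_1,\dots,\theta_B$ independently and uniformly from $\mathcal Q_k(k-i)$.
> 2. For each of the pairs $(X,Y)$, $(X,X)$, $(Y,Y)$, compute $F_i'=\binom ki\frac1B\sum_{b=1}^B f_{\theta_b}$.
> 3. Return these values and $S'=F_i'(X,Y)/\sqrt{F_i'(X,X)F_i'(Y,Y)}$.

Steps 1 and 2 are the sampling stage of [9], with a prescribed number of draws.

**Problem 3.2.** How large must $B$ be, in terms of $n=\max\{n_X,n_Y\}$, for $|S'-S|\le\epsilon$ to hold with probability at least $1-\delta$?

**The exponent:** For $q\ge0$ put

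$$\beta_\lambda(q)=\frac{\ln(1-\lambda+\lambda s^{-q})}{\ln(1-\lambda+\lambda s^{-1})}\quad(0<\lambda<1),\qquad \beta_0(q)=\frac{1-s^{-q}}{1-s^{-1}}.$$

Define $\rho(\lambda,q)=\dfrac{q-\beta_\lambda(q)}{q-1}$ for $q\ne1$, and $\rho(\lambda,1)=1-\beta_\lambda'(1)$. The derivative $\beta_\lambda'(q)$ is proportional to $1/((1-\lambda)s^q+\lambda)$, and the next fact follows by direct calculation.

**Fact 3.3.** The function $\beta_\lambda$ is increasing and strictly concave, with $\beta_\lambda(0)=0$ and $\beta_\lambda(1)=1$. The function $\rho(\lambda,q)$ is continuous on $[0,1)\times(0,\infty)$. Its value at $q=1$ is the number $\rho(\lambda)$ in (1), and $\rho(0,2)=1-1/s$.

### 3.1 Moments of a Random Projection

Let $\mu$ be any probability distribution on $\Sigma^k$, and let $\mu_\theta$ be its marginal on $\theta$. The collision probability and collision entropy of this marginal are

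$$c(\theta)=\sum_y\mu_\theta(y)^2,\qquad h(\theta)=-\ln c(\theta).$$

If $\mu$ is the empirical distribution of the $k$-mers of $X$, then $c(\theta)=f_\theta(X,X)/n_X^2$.

**Theorem 3.4.** Let $\theta$ be uniform in $\mathcal Q_k(j)$. Either let $\gamma=\Delta=0$, or let $0<\gamma<j/k$ and $\Delta=(j/k-\gamma)^{-2}$. For every $\mu$ and every real $q\ge1$,

$$E\,c(\theta)^q\le e^{(q-1)\Delta}\,\big(E\,c(\theta)\big)^{\beta_\gamma(q)}.$$

In particular, $E\,c(\theta)^2\le(E\,c(\theta))^{1+1/s}$ for all $k$ and $j$.

The exponent is sharp. Let $\mu$ be uniform on $\ell$ coordinates and constant on the others. As $k\to\infty$ with $j/k\to\lambda\in(0,1)$, we have $E\,c^q\to(1-\lambda+\lambda/s)^{\ell\beta_\lambda(q)}$ for every $q$.

The proof uses a family of convex functions. For $r\ge1$ and $0<p<1$ define

$$\chi_0(r)=r-1-\ln r,\qquad \chi_p(r)=\frac{(1-p)r\ln r-\big((1-p)r+p\big)\ln\big((1-p)r+p\big)}{p}.$$

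**Fact 3.5.** Let $0\le p<1$ and $q\ge1$.

(a) $\chi_p(r)$ is nonnegative, increasing and convex in $r$, and nonincreasing in $p$.

(b) $\chi_p(r^q)/\chi_0(r)$ is nondecreasing in $r>1$.

(c) $q+\chi_p(s^q)/\ln s=\beta_p(q)/\beta_p'(q)$.

(d) If $p>0$ and $z=p/((1-p)r+p)$, then the relative entropy of Bernoulli$(z)$ with respect to Bernoulli$(p)$ is $z\chi_p(r)$.

*Proof.* Part (a) follows from $\chi_p(1)=\chi_p'(1)=0$ and $\chi_p''(r)=1/\big(r(r+\frac p{1-p})\big)$. For (b), consider the ratios $\chi_p(r)/\chi_0(r)$ and $\chi_0(e^{qx})/\chi_0(e^x)$. In each, numerator and denominator vanish to second order at the left endpoint, and the ratio of their second derivatives is nondecreasing. Two applications of the monotone form of l'Hôpital's rule show that both ratios are nondecreasing, and (b) follows by multiplication. Parts (c) and (d) follow by substitution. ∎

The first lemma bounds the combined effect of deleting single coordinates.

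**Lemma 3.6.** For $a\in\theta$ let $r_a=c(\theta\setminus a)/c(\theta)$. Then $1\le r_a\le s$. For $0\le\gamma<1$ and $q\ge1$,

$$\sum_{a\in\theta}\chi_\gamma(r_a^q)\le\frac{\chi_\gamma(s^q)}{\ln s}\,h(\theta).$$

The self-bounding condition $\sum_a\ln r_a\le h(\theta)$ would imply this, but it can fail badly. On $j$ coordinates, give weight $\sqrt j$ to the zero string and weight $1$ to each of the $j$ unit strings. Then $\sum_a\ln r_a\sim\sqrt j$, whereas $h\sim\ln j$.

The second lemma turns such a bound into a bound on relative entropy, denoted $D(\cdot\|\cdot)$.

**Lemma 3.7.** Let $W$ be a positive function on the subsets of $\{1,\dots,k\}$ that is nonincreasing under inclusion. On $\mathcal Q_k(j)$, let $\pi$ be the distribution proportional to $W$, and let $U$ be uniform. Put $R_a=W(\theta\setminus a)/W(\theta)$ for $a\in\theta$. With $\gamma$ and $\Delta$ as in Theorem 3.4,

$$D(\pi\|U)\le E_{\theta\sim\pi}\sum_{a\in\theta}\chi_\gamma(R_a)+\Delta.$$

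*Proof of Theorem 3.4.* Let $G(q)=-\ln E_U\,c^q$, and let $\pi$ be proportional to $c^q$ on $\mathcal Q_k(j)$. Then $G'(q)=E_\pi h$ and $D(\pi\|U)=G(q)-qG'(q)$. Apply Lemma 3.7 to $W=c^q$, for which $R_a=r_a^q$, and then apply Lemma 3.6. This gives

$$G(q)-qG'(q)\le\frac{\chi_\gamma(s^q)}{\ln s}\,G'(q)+\Delta.$$

By Fact 3.5(c), $G-\Delta\le G'\beta_\gamma/\beta_\gamma'$. Hence $(G-\Delta)/\beta_\gamma$ is nondecreasing on $[1,\infty)$. Comparing its values at $q$ and $1$, and using $\beta_\gamma(q)\le q$, we get

$$G(q)\ge\beta_\gamma(q)G(1)-(\beta_\gamma(q)-1)\Delta\ge\beta_\gamma(q)G(1)-(q-1)\Delta.$$

Exponentiation gives the claim. ∎

### 3.2 Upper Bound

**Theorem 3.8.** Fix $s\ge2$, $\lambda\in[0,1)$, $\eta>0$ and $\epsilon,\delta\in(0,1)$. There is a constant $C$ with the following property. Suppose $(k-i)/k\ge\lambda$ and $n_X,n_Y\le n$. If $B\ge Cn^{\rho(\lambda)+\eta}$, then with probability at least $1-\delta$,

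$$|F_i'(X,Y)-F_i(X,Y)|\le\epsilon\sqrt{F_i(X,X)F_i(Y,Y)}\quad\text{and}\quad|S'-S|\le\epsilon.$$

For all $k$ and $i$, the first inequality also holds with probability at least $1-\delta$ whenever $B\ge n^{1-1/s}/(\epsilon^2\delta)$.

*Proof.* If $\lambda=0$, take $\gamma=\Delta=0$. Otherwise take $\gamma\in(0,\lambda)$ and $\Delta=(\lambda-\gamma)^{-2}$, which is at least the value required by Theorem 3.4. By Fact 3.3 we can choose $\gamma$ and $q\in(1,2]$ so that $\rho(\gamma,q)\le\rho(\lambda)+\eta$. Put $\Gamma=e^\Delta n^{\rho(\gamma,q)}$.

For the empirical distribution of $X$ we have $E\,c\ge1/n$ by Fact 3.1. Theorem 3.4 therefore gives

$$\frac{E f_\theta(X,X)^q}{(Ef_\theta(X,X))^q}\le e^{(q-1)\Delta}(E\,c)^{-(q-\beta_\gamma(q))}\le\Gamma^{q-1}.$$

The same holds for $Y$. By Fact 3.1 and the Cauchy–Schwarz inequality,

$$Ef_\theta(X,Y)^q\le\Gamma^{q-1}\big(Ef_\theta(X,X)\,Ef_\theta(Y,Y)\big)^{q/2}. \tag{2}$$

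The von Bahr–Esseen inequality [3] states that $E|\sum Z_b|^q\le2\sum E|Z_b|^q$ for independent centered variables and $1\le q\le2$. Also $E|f-Ef|^q\le Ef^q+(Ef)^q\le2Ef^q$ for $f\ge0$. Hence

$$E|F_i'(X,Y)-F_i(X,Y)|^q\le4(\Gamma/B)^{q-1}\big(F_i(X,X)F_i(Y,Y)\big)^{q/2}. \tag{3}$$

For $C$ large enough, Markov's inequality gives the first claimed inequality with $\epsilon/4$ in place of $\epsilon$ and failure probability at most $\delta/3$. Apply this to each of the three pairs in Algorithm 1. When all three succeed, $S'=(S+\xi_1)/(1+\xi_2)$ with $|\xi_1|,|\xi_2|\le\epsilon/4$. Since $0\le S\le1$, this implies $|S'-S|\le\epsilon$.

For the last statement, use (2) with $\gamma=\Delta=0$ and $q=2$, followed by Chebyshev's inequality. ∎

### 3.3 Lower Bound

The next theorem permits any dependence among the position sets. It covers sampling without replacement and deterministic designs. It also holds at all stopping times simultaneously, so it covers the variance-based stopping rule of [9].

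**Theorem 3.9.** Fix $s\ge2$, $\lambda\in[0,1)$ and $\eta\in(0,1)$. There is $\kappa>0$ such that, for all large $n$, there are $k=\Theta(\log^2n)$ and $i$ with $(k-i)/k\ge\lambda$ for which the following holds. Let $B\le n^{\rho(\lambda)-\eta}$, and let $\theta_1,\dots,\theta_B\in\mathcal Q_k(k-i)$ have any joint distribution fixed in advance. Then there are sequences $X,Y$, with $n$ $k$-mers each, such that:

1. $S(X,Y)\ge1-n^{-\kappa}$.
2. With probability at least $1-n^{-\kappa}$, for every $b\le B$ the estimates formed from $\theta_1,\dots,\theta_b$ satisfy $S'\le n^{-\kappa}$ and $F_i'(X,Y)\le n^{-\kappa}F_i(X,Y)$.

*Proof.* If $\lambda=0$, replace it by a small positive number and halve $\eta$, using the continuity of $\rho$. So assume $\lambda>0$. Choose $q\in(0,1)$ with $\rho(\lambda,q)\ge\rho(\lambda)-\eta/2$, and set

$$\tau=\frac{(1-q)\eta}4,\qquad \ell=\left\lfloor\frac{(1-\tau)\ln n}{-\ln(1-\lambda+\lambda/s)}\right\rfloor,\qquad k=\ell^2,\qquad j=k-i=\lceil\lambda k\rceil.$$

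Implied constants below depend only on $s,\lambda,\eta$.

Let $T$ be the size of the intersection of a $j$-subset and an $\ell$-subset of $\{1,\dots,k\}$, one fixed and the other uniform. In falling factorials, $\Pr(T=t)=\binom\ell t(j)_t(k-j)_{\ell-t}/(k)_\ell$. This equals $\binom\ell t\lambda^t(1-\lambda)^{\ell-t}$ times $\ell$ factors of the form $1+O(\ell/k)$. Since $k=\ell^2$,

$$E\,s^{-uT}=\Theta\big((1-\lambda+\lambda s^{-u})^\ell\big)=\Theta\big(n^{-(1-\tau)\beta_\lambda(u)}\big)\qquad(u\in\{q,1\}). \tag{4}$$

*The sequences.* Choose a uniform set $A$ of $\ell$ residues modulo $k$. Given $A$, generate $X$ and $Y$ independently, each of length $n+k-1$. Positions with residue in $A$ receive independent uniform letters, and all other positions receive one fixed letter. Let $A_t\subseteq\{1,\dots,k\}$ be the set of random coordinates of the window starting at $t$. It depends only on $A$ and $t\bmod k$, and it is a uniform $\ell$-set.

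*The true similarity.* For a $k$-mer $\alpha$, let $\phi(\alpha)$ be the unit vector with entry $\binom ki^{-1/2}$ at each index $(\theta,\alpha|_\theta)$, $\theta\in\mathcal Q_k(j)$. Let $\Phi(X)$ be the sum of these vectors over the windows of $X$. Then $\langle\Phi(X),\Phi(Y)\rangle=F_i(X,Y)/\binom ki$.

At least $n/k$ windows start in some one residue class $t$. Their projections on $\theta$ take at most $s^{|\theta\cap A_t|}$ values, so $f_\theta(X,X)\ge(n/k)^2s^{-|\theta\cap A_t|}$. Averaging over $\theta$ and using (4), we find that for every outcome

$$\|\Phi(X)\|^2,\ \|\Phi(Y)\|^2=\Omega(n^{1+\tau}/k^2).$$

Given $A$, disjoint windows are independent, and each window meets at most $2k-1$ windows. Therefore $E\|\Phi(X)-\Phi(Y)\|^2\le4kn$. It follows that

$$E(1-S)\le E\,\frac{\|\Phi(X)-\Phi(Y)\|^2}{2\|\Phi(X)\|\,\|\Phi(Y)\|}=O(k^3n^{-\tau}). \tag{5}$$

*The estimates.* Fix $\theta$. Given $A$ and $Y$, the window of $X$ at $t$ agrees on $\theta$ with any specified window of $Y$ with probability at most $s^{-|\theta\cap A_t|}$. Thus $E[f_\theta(X,Y)\mid A]\le n^2\sum_{t=1}^ks^{-|\theta\cap A_t|}$. Since $x^q$ is concave and subadditive,

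$$Ef_\theta(X,Y)^q\le kn^{2q}\,E\,s^{-qT}.$$

Draw the position sets independently of $(A,X,Y)$, and define

$$V=\max_{b\le B}\frac1{nb}\sum_{t\le b}f_{\theta_t}(X,Y)\le\sum_{t\le B}\frac{f_{\theta_t}(X,Y)}{nt}.$$

Subadditivity, the bound $\sum_{t\le B}t^{-q}\le B^{1-q}/(1-q)$, and (4) give

$$EV^q=O\big(kB^{1-q}n^{q-(1-\tau)\beta_\lambda(q)}\big).$$

Here $q-\beta_\lambda(q)=-(1-q)\rho(\lambda,q)$ and $\beta_\lambda(q)\le1$. After substituting the bound on $B$, the exponent of $n$ is at most

$$(1-q)\big(\rho(\lambda)-\eta-\rho(\lambda,q)\big)+\tau\le-\tau.$$

Markov's inequality now gives $\Pr(V>n^{-\tau/2})=O(kn^{-\tau/2})$.

Put $\kappa=\tau/4$. By this bound, (5), and Markov's inequality again, some outcome $(X,Y)$ satisfies both $S\ge1-n^{-\kappa}$ and $\Pr(V>n^{-2\kappa}\mid X,Y)\le n^{-\kappa}$. Every self-count is at least $n$ by Fact 3.1. So for every $b$ we have $S'\le V$ and $F_i'(X,Y)/F_i(X,Y)\le V/S$. Both claims follow for large $n$. ∎

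### 3.4 Proofs of the Lemmas

Lemma 3.6 reduces to an inequality about a single letter. We write $H$ for Shannon entropy.

**Lemma 3.10.** For a probability vector $v$ on $\Sigma$, let $r(v)=(\sum_x\sqrt{v_x})^2\in[1,s]$. Then

$$\chi_0(r(v))\le\frac{\chi_0(s)}{\ln s}\,H(v).$$

*Proof.* Write $r=r(v)$ and $w=s-1$. If $r=1$ or $r=s$, then $v$ is a point mass or uniform, and equality holds. Otherwise, note that $\bar r(t)=(t+w)^2/(t^2+w)$ decreases from $s$ to $1$ on $[1,\infty)$. Choose $t>1$ with $\bar r(t)=r$, and put $b=(t^2+w)^{-1/2}$ and $a=tb$.

The vectors $(\sqrt{v_x})_x$ and $(a,b,\dots,b)$ have the same sum and the same sum of squares. By Cauchy–Schwarz, every entry $u$ of the first satisfies $(\sqrt r-u)^2\le w(1-u^2)$. The larger root of the corresponding equation is $a$, so $u\le a$.

Let $\psi(u)=-u^2\ln u^2$. Let $P$ be the polynomial of degree at most two that agrees with $\psi$ at $a$ and $b$ and has $P'(b)=\psi'(b)$. Since $\psi'''(u)=-4/u<0$, the interpolation remainder $\psi'''(\xi)(u-b)^2(u-a)/6$ is nonnegative for $0<u\le a$. By continuity, $\psi\ge P$ on $[0,a]$. Therefore

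$$H(v)\ge\sum_xP(\sqrt{v_x})=\psi(a)+w\psi(b)=\ln(t^2+w)-\frac{2t^2\ln t}{t^2+w}=:\bar H(t).$$

Put $C=w\ln s/\chi_0(s)$ and $J(t)=\bar H(t)-\frac Cw\chi_0(\bar r(t))$. It remains to show that $J\ge0$ on $[1,\infty)$. We have $J(1)=0$ and $J(t)\to0$ as $t\to\infty$. Differentiation gives

$$J'(t)=-\frac{2w\,N(t)}{(t+w)(t^2+w)^2},\qquad N(t)=2t(t+w)\ln t-C(t-1)(2t+w-1).$$

Moreover,

$$N(1)=0,\qquad N'(1)=s(2-C),\qquad N''(t)=4\ln t+\frac{2w}t+6-4C.$$

The inequality $\ln s\ge2(s-1)/(s+1)$ is equivalent to $C\ge2$, so $N'(1)\le0$.

The function $N''$ has its minimum at $t=w/2$ and increases afterwards. If $s\le3$, it is therefore increasing on $[1,\infty)$. If $s\ge4$, then $\chi_0(s)\ge\frac12\ln^2s+\frac16\ln^3s\ge\frac23\ln^2s$. In this case $C=\ln s+\ln^2s/\chi_0(s)\le\ln s+\frac32$, and

$$N''(t)\ge4\ln\frac w2+10-4C\ge4\ln\frac38+4>0.$$

In both cases $N''$ is nonpositive on an initial part of $[1,\infty)$, possibly empty, and nonnegative on the rest. This sign pattern passes to $N'$ because $N'(1)\le0$, and then to $N$ because $N(1)=0$. So $J$ first increases and then decreases. It vanishes at both ends and is therefore nonnegative. ∎

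*Proof of Lemma 3.6.* Let $Z$ be a random string on $\theta$ with $\Pr(Z=y)=\mu_\theta(y)^2/c(\theta)$. For $a\in\theta$, let $v^{(a)}$ be the conditional law of $Z_a$ given the other coordinates $Z_{-a}$. The marginal on $\theta\setminus a$ is obtained by summing $\mu_\theta$ over coordinate $a$, so

$$r_a=\sum_y\Big(\sum_{x\in\Sigma}\sqrt{\Pr(Z_{-a}=y,\ Z_a=x)}\Big)^2=E\,r(v^{(a)})\in[1,s].$$

Jensen's inequality and Lemma 3.10 give $\chi_0(r_a)\le\frac{\chi_0(s)}{\ln s}H(Z_a\mid Z_{-a})$. By the chain rule, $\sum_aH(Z_a\mid Z_{-a})\le H(Z)$. Since $E[1/\mu_\theta(Z)]=1/c(\theta)$, Jensen's inequality also gives

$$H(Z)=\ln c(\theta)+2E\ln\frac1{\mu_\theta(Z)}\le\ln c(\theta)+2\ln\frac1{c(\theta)}=h(\theta).$$

Hence $\sum_a\chi_0(r_a)\le\frac{\chi_0(s)}{\ln s}h(\theta)$. Finally, Fact 3.5(b) and $r_a\le s$ give $\chi_\gamma(r_a^q)\le\frac{\chi_\gamma(s^q)}{\chi_0(s)}\chi_0(r_a)$. ∎

*Proof of Lemma 3.7.* Draw $\theta\sim\pi$ and reveal, one coordinate at a time, whether that coordinate belongs to $\theta$. After $t$ steps there are $l=k-t$ unrevealed coordinates. Let $u$ be the number of them in $\theta$, which the history determines, and put $p_t=u/l$.

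Under $U$, each unrevealed coordinate has conditional probability $p_t$ of belonging to $\theta$. Under $\pi$, these conditional probabilities average to $p_t$. We next reveal the first coordinate $a$ whose conditional probability $z_t$ under $\pi$ satisfies $z_t\le p_t$.

*One step.* If $u=0$ or $u=l$, the step contributes no relative entropy. Suppose $0<u<l$, and condition on the history. Let $\mathcal T$ consist of the sets $\theta\setminus a$, where $\theta\ni a$ is consistent with the history. Let $\mathcal Z$ be the total $W$-weight of all consistent $j$-sets. Then

$$E[\mathbf 1_{a\in\theta}R_a]=\frac1{\mathcal Z}\sum_{T\in\mathcal T}W(T).$$

A consistent $j$-set avoiding $a$ contains exactly $u$ members of $\mathcal T$. Each $T\in\mathcal T$ lies in exactly $l-u$ such sets, and each of them has weight at most $W(T)$. Therefore

$$1-z_t\le\frac{l-u}u\,E[\mathbf 1_{a\in\theta}R_a],\qquad\text{that is,}\qquad E[R_a\mid a\in\theta]\ge r:=\frac{p_t(1-z_t)}{(1-p_t)z_t}.$$

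We have $r\ge1$ by the choice of $a$, and $z_t=p_t/((1-p_t)r+p_t)$. By Fact 3.5(d) and (a) and Jensen's inequality, the relative entropy of this step is

$$z_t\,\chi_{p_t}(r)\le E[\mathbf 1_{a\in\theta}\,\chi_{p_t}(R_a)]. \tag{6}$$

*Summing the steps.* Let $\sigma$ be the first $t<k$ with $p_t<\gamma$, or $k$ if there is none. Before time $\sigma$ we may replace $\chi_{p_t}$ by $\chi_\gamma$ in (6). At time $\sigma$, the remaining conditional relative entropy is at most $\ln\binom lu\le k-\sigma$. Each coordinate is revealed at most once and $\chi_\gamma\ge0$, so the chain rule gives

$$D(\pi\|U)\le E_\pi\sum_{a\in\theta}\chi_\gamma(R_a)+E(k-\sigma).$$

If $\gamma=0$, then $\sigma=k$ and the proof is complete.

Otherwise put $g=j/k-\gamma>0$, and let $\xi_t\in\{0,1\}$ be the answer at step $t$. For $t\le k-2$,

$$p_{t+1}-p_t=\frac{p_t-\xi_t}{k-t-1}\ge\frac{z_t-\xi_t}{k-t-1}.$$

The terms on the right are martingale differences, each confined to an interval of length $1/(k-t-1)$. For an integer $y\ge1$, the event $k-\sigma\ge y$ requires this martingale to fall below $-g$ by time $k-y$.

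The maximal Hoeffding–Azuma inequality [11] bounds the probability of such a fall by $\exp(-2g^2/\sum d_t^2)$, where the $d_t$ are the interval lengths. Here $\sum d_t^2\le\sum_{l\ge y}l^{-2}\le2/y$. Consequently

$$E(k-\sigma)\le\sum_{y\ge1}e^{-g^2y}\le g^{-2}=\Delta.\qquad∎$$

## 4 Evaluation

We evaluate the exponents for common alphabets and examine the second stage of kernel computation. This section is analytical and reports no experiments.

***Sample Sizes:*** Table 1 lists values of (1). The last column is the exponent obtained from the variance alone, with no restriction on $\lambda$. The smaller exponents come from moments of order close to one.

Table 1: The exponent $\rho(\lambda)$ when at least a fraction $\lambda$ of the positions is kept

| Alphabet | $\lambda=0$ | $\lambda=0.5$ | $\lambda=0.75$ | $\lambda=0.9$ | $1-1/s$ |
|---|---|---|---|---|---|
| Binary, $s=2$ | 0.307 | 0.197 | 0.115 | 0.051 | 0.500 |
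| DNA, $s=4$ | 0.538 | 0.410 | 0.281 | 0.146 | 0.750 |
| Protein, $s=20$ | 0.842 | 0.779 | 0.687 | 0.519 | 0.950 |

These are worst-case growth rates, and the constant in Theorem 3.8 may be large. For DNA with few gaps the growth is slow, which is consistent with the rapid convergence reported in [4].

***Weighted Kernels:*** Consider a kernel $K=\sum_iw_iF_i$ and its estimate $K'=\sum_iw_iF_i'$, with $B$ draws at each level. Write $K^+=\sum_i|w_i|F_i$.

**Corollary 4.1.** Suppose $(k-i)/k\ge\lambda$ whenever $w_i\ne0$. With $n_X,n_Y\le n$ and $B\ge Cn^{\rho(\lambda)+\eta}$ as in Theorem 3.8,

$$\Pr\Big(|K'(X,Y)-K(X,Y)|>\epsilon\sqrt{K^+(X,X)K^+(Y,Y)}\Big)\le\delta.$$

*Proof.* Take $q$-th roots in (3) and add over the levels by Minkowski's inequality. By Cauchy–Schwarz, $\sum_i|w_i|\sqrt{F_i(X,X)F_i(Y,Y)}\le\sqrt{K^+(X,X)K^+(Y,Y)}$. Markov's inequality completes the proof. ∎

For nonnegative weights, as in the wildcard kernel, we have $K^+=K$.

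***The Mismatch Kernel:*** The weights of the $(k,m)$-mismatch kernel can be negative. For $m=1$ and $k\ge3$,

$$K=(k-1)^2F_0+(s-2k+2)F_1+2F_2.$$

Here no sample size depending only on $n$ controls the mean squared error at the scale of $K$ itself. Fix $s$ and $m\ge1$, let $k>2m$, and let $X,Y$ be single $k$-mers at Hamming distance one. The weight of $F_{2m}$ is $\binom{2m}m$, the number of strings within distance $m$ of two strings at distance $2m$. At that level $f_\theta(X,Y)$ is Bernoulli$(2m/k)$. If the levels are sampled independently, as in [9], then

$$\operatorname{Var}K'(X,Y)\ge\binom{2m}m^2\binom k{2m}^2\,\frac{2m}k\Big(1-\frac{2m}k\Big)\frac1B.$$

Since $K(X,X)=K(Y,Y)=O(k^m)$, the normalized variance is $\Omega(k^{2m-1}/B)$ although $n=1$.

## 5 Conclusion

We determined the worst-case number of random projections that averaging needs to estimate the normalized gapped $k$-mer kernel. For fixed alphabet, accuracy and confidence, it is $n^{\rho(\lambda)+o(1)}$ when at least a fraction $\lambda$ of the positions is kept, and $n^{1-\ln s/(s-1)+o(1)}$ without that restriction. The upper bound extends to all nonnegative combinations of these kernels, and to the mismatch kernel at the larger error scale $K^+$. It remains open whether choosing position sets adaptively, or combining their counts nonlinearly, can lower the exponent.

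## References

[1] S. Ali, B. Sahoo, M. A. Khan, A. Zelikovsky, I. U. Khan, and M. Patterson. Efficient approximate kernel based spike sequence classification. arXiv:2209.04952, 2022.

[2] A. Backurs, P. Indyk, C. Musco, and T. Wagner. Faster kernel matrix algebra via density estimation. In *ICML*, 2021.

[3] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36, 1965.

[4] D. Blakely, E. Collins, R. Singh, A. Norton, J. Lanchantin, and Y. Qi. FastSK: Fast sequence analysis with gapped string kernels. *Bioinformatics*, 36, 2020.

[5] S. Boucheron, G. Lugosi, and P. Massart. A sharp concentration inequality with applications. *Random Structures & Algorithms*, 16, 2000.

[6] M. Charikar and P. Siminelakis. Hashing-based-estimators for kernel density in high dimensions. In *FOCS*, 2017.

[7] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 28, 2018.

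[8] F. Dupuis, O. Fawzi, and S. Wehner. Entanglement sampling and applications. arXiv:1305.1316, 2013.

[9] M. Farhan, J. Tariq, A. Zaman, M. Shabbir, and I. U. Khan. Efficient approximation algorithms for string kernel based sequence classification. In *NIPS*, 2017. arXiv:1712.04264.

[10] M. Ghandi, D. Lee, M. Mohammad-Noori, and M. A. Beer. Enhanced regulatory sequence prediction using gapped $k$-mer features. *PLoS Computational Biology*, 10, 2014.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

[12] P. Kuksa, P.-H. Huang, and V. Pavlovic. Scalable algorithms for string kernels with inexact matching. In *NIPS*, 2008.

[13] T.-Y. Lee and H.-T. Yau. Logarithmic Sobolev inequality for some models of random walks. *Annals of Probability*, 26, 1998.

[14] C. Leslie, E. Eskin, J. Weston, and W. S. Noble. Mismatch string kernels for SVM protein classification. In *NIPS*, 2002.

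[15] C. Leslie and R. Kuang. Fast string kernels using inexact matching for protein sequences. *Journal of Machine Learning Research*, 5, 2004.

[16] Y. Sakai and K. Iwata. Extremal relations between Shannon entropy and $\ell_\alpha$-norm. Preprint, 2016.

[17] J. Salez. A sharp log-Sobolev inequality for the multislice. arXiv:2004.05833, 2020.

[18] A. Samorodnitsky. An upper bound on $\ell_q$ norms of noisy functions. arXiv:1809.09696, 2018.

[19] R. Singh, A. Sekhon, K. Kowsari, J. Lanchantin, B. Wang, and Y. Qi. GaKCo: A fast gapped $k$-mer string kernel using counting. arXiv:1704.07468, 2017.

[20] S. Vadhan. Constructing locally computable extractors and cryptosystems in the bounded-storage model. *Journal of Cryptology*, 17, 2004.
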